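# Dealing with Transaction Costs at the Minimax Rate: Averaged Tilted Portfolios

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An investor who learns from the market has to revise the portfolio, and every revision is charged a fee. For online portfolio optimization with $M$ assets, horizon $T$ and transaction rate $\gamma$, Vittori et al. bounded the regret plus the fees by $O(\sqrt{MT})$, assuming bounded price relatives. General results on exp-concave losses lower the exponent of $T$ to $1/3$, but they need bounded gradients and are tight only up to logarithmic and dimension factors.

This paper determines the minimax total regret up to universal constants. For all $T\ge M\ge2$ and $\gamma\in(0,1]$, with no bound on the price relatives, it is
$$\Theta\big(M\log(eT/M)+(\gamma^2MT)^{1/3}\big).$$
The rate is attained, without knowledge of $T$, by a new algorithm called Averaged Tilted Portfolios (ATP). For bounded price relatives, a variant keeps the optimal leading term $(\gamma^2MT)^{1/3}$ and uses $\Theta(M)$ operations in every round.

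**CCS CONCEPTS:** Theory of computation → Online learning algorithms; Regret bounds.

**KEYWORDS:** Online Portfolio Optimization, Transaction Costs, Minimax Regret

## 1 INTRODUCTION

Any allocation strategy has to decide how quickly to react to prices. A slow reaction loses growth, while a fast one loses money in fees. Online Portfolio Optimization (OPO) studies this conflict with no statistical model of the market, by comparing the investor with the best Constant Rebalanced Portfolio (CRP) in hindsight.

Following Das et al. [7] and Vittori et al. [19], we evaluate an algorithm by its *total regret*: the gap in log-wealth from the best CRP, plus $\gamma$ times the $\ell_1$ distance travelled by the portfolio. The main theorem of [19] concerns Online Gradient Descent with Momentum (OGDM), which takes $\Theta(M)$ operations per round. After tuning, it gives the total regret bound
$$2\sqrt{M\kappa(\kappa+2\gamma)T},\tag{1}$$
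where $\kappa$ is the ratio between the largest and the smallest admissible price relative. Without fees, the Universal Portfolio (UP) [5] has regret $O(M\log T)$ for every $\kappa$. The question is how much of the difference is really caused by the fees.

Our answer rests on a simple mechanism. A rebalanced average of several strategies grows faster than its members do on average, and the surplus increases with their disagreement. We build a family of universal portfolios whose average can move only when the members disagree. The surplus then pays for most of the turnover.

The contributions are: (i) the ATP algorithm, whose log-wealth net of fees is at least the fee-free log-wealth of UP minus $4.4(\gamma^2MT)^{1/3}+22\gamma^2M$, on every market sequence; (ii) a version that does not need the horizon; (iii) a version with $\Theta(M)$ operations per round and leading term $39(\kappa\gamma^2MT)^{1/3}$; (iv) a lower bound that matches (i) and (ii) jointly in $M$, $T$ and $\gamma$.

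## 2 RELATED WORKS

Without fees, the minimax regret was computed by Ordentlich and Cover [16]. Efficient algorithms with regret $O(M\log(T+M))$ are given in [12, 13]; their guarantees do not cover turnover. With fees, Online Lazy Updates [7], OGDM [19], and the recent aggregation scheme of Liu and Hsieh [15] have guarantees of order at least $\sqrt T$. The logarithmic bound of Blum and Kalai [4] uses a benchmark that also pays commissions, and is discussed in Section 4.4.

The closest result is due to Simchowitz [17]. He proved an $\Omega((\gamma^2T)^{1/3})$ lower bound on regret plus Euclidean movement for a family of exp-concave losses. He also showed that a strongly regularized Online Newton Step (ONS) [10] matches it up to logarithmic and dimension factors. The exponent $1/3$ is therefore his. For portfolios, we remove the logarithmic factor and the bound on the gradients, and find the exact order in the number of assets.

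Several of our tools come from earlier work. Random linear perturbations are the basis of Follow the Perturbed Leader [14], and their analysis through smoothed potentials and integration by parts is developed by Abernethy et al. [1]. The surplus of a rebalanced average is the excess growth rate of Fernholz and Shay [8], and negative variance terms of this kind are exploited in [11]. Section 4.3 uses the quadratic surrogates and determinant argument of [10], and mini-batching as in [3]. Lower bounds that repeat random losses over blocks are standard for switching costs [2, 9], and balancing a weak signal against its curvature follows [17]. The new step is to cancel the turnover of the average against its excess growth, round by round.

## 3 PROBLEM FORMULATION

There are $M\ge2$ assets. At round $t\in\{1,\dots,T\}$ the investor picks $\mathbf x_t$ in the simplex $\Delta\subset\mathbb R^M$, and then sees the price relatives $\mathbf r_t\in[0,\infty)^M\setminus\{\mathbf 0\}$. The following assumption of [19] is needed only for the fast algorithm of Section 4.3.

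**Assumption 1.** *All price relatives belong to a known interval $[\epsilon_l,\epsilon_u]\subset(0,\infty)$. We write $\kappa:=\epsilon_u/\epsilon_l$.*

**Regret on the Wealth.** For an algorithm $\mathfrak U$, let
$$R_T(\mathfrak U):=\max_{\mathbf u\in\Delta}\sum_{t=1}^T\log\langle\mathbf u,\mathbf r_t\rangle-\sum_{t=1}^T\log\langle\mathbf x_t,\mathbf r_t\rangle .$$
A *prior* $\mu$ is a probability measure on the relative interior of $\Delta$. The algorithm $UP_\mu$ has final wealth $\int\prod_t\langle\mathbf u,\mathbf r_t\rangle\,d\mu(\mathbf u)$. For the uniform prior, Cover and Ordentlich [6] prove that on every sequence
$$R_T(UP_\mu)\le\log\binom{T+M-1}{M-1}\le M\log\big(e(1+T/M)\big).\tag{2}$$
For the Dirichlet$(\frac12,\dots,\frac12)$ prior they prove $R_T(UP_\mu)\le\frac{M-1}2\log(T+1)+\log2$.

**Regret on the Costs.** For a known rate $\gamma\in(0,1]$, the costs and the total regret are those of [19]:
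$$C_T(\mathfrak U):=\gamma\sum_{t=1}^{T-1}\|\mathbf x_{t+1}-\mathbf x_t\|_1,\qquad R^C_T(\mathfrak U):=R_T(\mathfrak U)+C_T(\mathfrak U).$$
This model charges only changes of the target allocation, so a CRP pays nothing. The minimax total regret is $V(M,T,\gamma):=\inf_{\mathfrak U}\sup_{\mathbf r_{1:T}}\mathbb E\,R_T^C(\mathfrak U)$. Randomization does not lower $V$, because by convexity an algorithm can only gain from playing its expected portfolio.

## 4 ATP FOR PORTFOLIO OPTIMIZATION

We first define ATP and bound its total regret. We then reduce the running time, and finally prove that the bounds are optimal.

### 4.1 Averaged Tilted Portfolios

Fix a prior $\mu$. For a *tilt* $\boldsymbol\xi\in\mathbb R^M$, define
$$\Phi_t(\boldsymbol\xi):=\log\int e^{\langle\boldsymbol\xi,\mathbf u\rangle}\prod_{s<t}\langle\mathbf u,\mathbf r_s\rangle\,d\mu(\mathbf u),\qquad \mathbf y_t(\boldsymbol\xi):=\nabla\Phi_t(\boldsymbol\xi).$$
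The function $\Phi_t$ is smooth and convex. The vector $\mathbf y_t(\boldsymbol\xi)\in\Delta$ is the mean of the probability measure $\nu_{t,\boldsymbol\xi}$ obtained by normalizing the integrand. It is the portfolio of UP with a tilted prior, and
$$\Phi_{t+1}(\boldsymbol\xi)-\Phi_t(\boldsymbol\xi)=\log\langle\mathbf y_t(\boldsymbol\xi),\mathbf r_t\rangle.\tag{3}$$

Let $\boldsymbol\zeta\in[-1,1]^M$ have independent coordinates with density $p(z)=\frac{315}{256}(1-z^2)^4$. This is the law of the median of nine uniform points of $[-1,1]$.

**Algorithm 1** ATP in OPO with Transaction Costs

> **Require:** prior $\mu$, scales $0<\lambda_1\le\lambda_2\le\cdots$
> 1. **for** $t=1,2,\dots$ **do**
> 2. &emsp;Play $\mathbf x_t\leftarrow\mathbb E[\mathbf y_t(\lambda_t\boldsymbol\zeta)]$
> 3. &emsp;Observe $\mathbf r_t$ and form $\Phi_{t+1}$
> 4. **end for**

The algorithm is deterministic. The law of $\boldsymbol\zeta$ is never reweighted by wealth, since doing so would just produce UP with another prior.

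We record two properties of $p$. Its score $\psi(z):=-p'(z)/p(z)=8z/(1-z^2)$ is odd, and direct integration gives $\mathbb E\psi^2=12$ and $\mathbb E\psi^4=2016$. For $\lambda>0$ and $\mathbf s\in\{-1,1\}^M$, the variable $S:=\frac\gamma\lambda\sum_js_j\psi(\zeta_j)$ therefore satisfies
$$\mathbb ES=0,\quad \mathbb ES^2=\frac{12\gamma^2M}{\lambda^2},\quad \mathbb ES^4=\frac{\gamma^4}{\lambda^4}\big(2016M+432M(M-1)\big)\le\frac{1224\gamma^4M^2}{\lambda^4}.\tag{4}$$
Next, let $g\in C^1(\mathbb R^M)$, and let $\mathbf s$ be a sign vector of $\mathbb E[(\nabla g)(\lambda\boldsymbol\zeta)]$. Since $p(\pm1)=0$, integration by parts in each coordinate gives
$$\gamma\,\big\|\mathbb E[(\nabla g)(\lambda\boldsymbol\zeta)]\big\|_1=\mathbb E[g(\lambda\boldsymbol\zeta)\,S].\tag{5}$$

### 4.2 Regret Analysis

**Theorem 1.** *Let $K$ be the number of rounds $t<T$ with $\lambda_{t+1}\ne\lambda_t$. For every prior and every sequence of price relatives,*
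$$R_T^C(ATP)\le R_T(UP_\mu)+\lambda_T+\sum_{t=1}^T\left(\frac{12\gamma^2M}{\lambda_t^2}+\frac{520\gamma^4M^2}{\lambda_t^3}\right)+2\gamma K.$$

*Proof.* Fix $t$, and write $\lambda=\lambda_t$ and $\mathbf x_t^+:=\mathbb E[\mathbf y_{t+1}(\lambda\boldsymbol\zeta)]$. Define
$$h(\boldsymbol\xi):=\log\frac{\langle\mathbf y_t(\boldsymbol\xi),\mathbf r_t\rangle}{\langle\mathbf x_t,\mathbf r_t\rangle}.$$
Inside expectations, $h$ is evaluated at $\lambda\boldsymbol\zeta$. It has three properties.

- The definition of $\mathbf x_t$ gives $\mathbb Ee^h=1$.
- By (3), $\nabla h=\mathbf y_{t+1}-\mathbf y_t$. Hence (5) gives $\gamma\|\mathbf x_t^+-\mathbf x_t\|_1=\mathbb E[hS]$.
- We have $h\ge-4\lambda$ on $[-\lambda,\lambda]^M$. Indeed, for $\boldsymbol\xi,\boldsymbol\xi'$ in this cube, $|\langle\boldsymbol\xi-\boldsymbol\xi',\mathbf u\rangle|\le2\lambda$ on $\Delta$, so $d\nu_{t,\boldsymbol\xi}/d\nu_{t,\boldsymbol\xi'}\ge e^{-4\lambda}$. Thus $\langle\mathbf y_t(\boldsymbol\xi),\mathbf r_t\rangle\ge e^{-4\lambda}\langle\mathbf y_t(\boldsymbol\xi'),\mathbf r_t\rangle$, and we average over $\boldsymbol\xi'$.

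We claim that all real numbers $S$ and $h\ge-4\lambda$ satisfy
$$(1+S)h-(e^h-1)\le S^2+\tfrac{27}{64}\lambda S^4.\tag{6}$$
If $S>-1$, the maximum of the left side over $h\in\mathbb R$ is $(1+S)\log(1+S)-S\le S^2$. If $S\le-1$, then $1-e^h\le1\le S^2$ and $(1+S)h\le4\lambda(|S|-1)$, while $|S|-1\le\frac{27}{256}S^4$. This proves the claim.

Take expectations in (6). The term $e^h-1$ has mean zero, so (4) yields
$$\mathbb Eh+\gamma\|\mathbf x_t^+-\mathbf x_t\|_1\le b_t:=\frac{12\gamma^2M}{\lambda_t^2}+\frac{520\gamma^4M^2}{\lambda_t^3}.$$
In words, the excess growth $-\mathbb Eh$ pays the fee up to $b_t$. With $F_t(\lambda):=\mathbb E\Phi_t(\lambda\boldsymbol\zeta)$, Equation (3) turns this into
$$\log\langle\mathbf x_t,\mathbf r_t\rangle-\gamma\|\mathbf x_t^+-\mathbf x_t\|_1\ge F_{t+1}(\lambda_t)-F_t(\lambda_t)-b_t.\tag{7}$$

Each $F_t$ is 1-Lipschitz, because $\nabla\Phi_t\in\Delta$ and $\|\boldsymbol\zeta\|_\infty\le1$. Setting $\lambda_0=0$ and using $F_1(0)=0$, we get
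$$\sum_{t=1}^T\big(F_{t+1}(\lambda_t)-F_t(\lambda_t)\big)\ge\sum_{t=1}^T\big(F_{t+1}(\lambda_t)-F_t(\lambda_{t-1})-(\lambda_t-\lambda_{t-1})\big)=F_{T+1}(\lambda_T)-\lambda_T.$$
By convexity and $\mathbb E\boldsymbol\zeta=\mathbf 0$, we have $F_{T+1}(\lambda_T)\ge\Phi_{T+1}(\mathbf 0)$, which is the log-wealth of $UP_\mu$.

Finally, $\mathbf x_{t+1}=\mathbf x_t^+$ whenever $\lambda_{t+1}=\lambda_t$, and each of the other $K$ moves costs at most $2\gamma$. Summing (7) over $t$ proves the theorem. □

When the horizon is known, a constant scale gives the following bound by substitution.

**Corollary 1.** *With $\lambda_t=(24\gamma^2MT)^{1/3}$ for all $t$,*
$$R_T^C(ATP)\le R_T(UP_\mu)+4.4\,(\gamma^2MT)^{1/3}+22\gamma^2M.$$

In particular, the Dirichlet prior keeps the optimal coefficient $\frac{M-1}{2}$ of $\log T$. Like OGDM, ATP can also be run without the horizon.

**Corollary 2.** *Let $\tau_t$ be the smallest element of $\{M,2M,4M,\dots\}$ that is at least $t$, and let $\lambda_t=(24\gamma^2M\tau_t)^{1/3}$. For every $T\ge M$,*
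$$R_T^C(ATP)\le R_T(UP_\mu)+8\,(\gamma^2MT)^{1/3}+\gamma M\big(22+12\lceil\log_2(T/M)\rceil\big).$$

*Proof.* We have $\tau_T\le2T$ and $\sum_t\tau_t^{-2/3}\le3T^{1/3}$. The coefficient of $(\gamma^2MT)^{1/3}$ is thus at most $48^{1/3}+36\cdot24^{-2/3}<8$. Moreover, $K=\lceil\log_2(T/M)\rceil$ and $\sum_t\tau_t^{-1}\le1+K/2$. The remaining terms total at most $22\gamma^2M(1+K/2)+2\gamma K\le\gamma M(22+12K)$. □

### 4.3 Discussion on the Per-round Computational Complexity

Like UP, Algorithm 1 is defined through integrals. Under Assumption 1, the same mechanism works with finitely many quadratic programs. We count operations on real numbers, and write $\Lambda:=\log(e+T/M)$.

**Theorem 2.** *Let Assumption 1 hold, and let $T$ and $\delta\in(0,\frac12)$ be given. There is a number $Q=\mathrm{poly}(M,\log(\kappa T/\delta))$, with $Q\ge M$, and there are two algorithms with the following properties. Each has a randomized, data-independent setup of $O(Q)$ operations. With probability at least $1-\delta$ over the setup, its bound holds for all sequences simultaneously.*

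*(a) The first uses at most $Q$ operations per round and has $R_T^C\le39(\kappa\gamma^2MT)^{1/3}+53\kappa M\Lambda$.*

*(b) The second uses $\Theta(M)$ operations in every round and has $R_T^C\le39(\kappa\gamma^2MT)^{1/3}+O(\kappa Q\Lambda)$.*

*Proof.* We use Assumption 1 only through the condition $\max_jr_{j,t}\le\kappa\min_jr_{j,t}$.

*Step 1: the first algorithm.* For a large universal constant $C$, set
$$\lambda=\kappa M+(\kappa\gamma^2MT)^{1/3},\qquad\eta=\frac1{M^2\Lambda},\qquad N=\Big\lceil C\eta^{-2}\big(M^2\log(\kappa MT)+\log\tfrac1\delta\big)\Big\rceil .$$
Draw $N$ independent copies of $\boldsymbol\xi=\lambda\boldsymbol\zeta$ once. Write $\hat{\mathbb E}$ for the average over this sample, and $\mathbb E$, $\mathrm{Var}$ for the exact mean and variance over $\boldsymbol\xi$.

Let $\mathbf v_t:=\mathbf r_t/\langle\mathbf x_t,\mathbf r_t\rangle-\mathbf 1\in[-1,\kappa-1]^M$, so that $\langle\mathbf v_t,\mathbf x_t\rangle=0$. Define
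$$\boldsymbol\theta_t=\sum_{s<t}\mathbf v_s,\qquad H_t=\lambda I+\frac1\kappa\sum_{s<t}\mathbf v_s\mathbf v_s^\top,\qquad\Psi_t(\boldsymbol\xi)=\max_{\mathbf x\in\Delta}\Big\{\langle\boldsymbol\theta_t+\boldsymbol\xi,\mathbf x\rangle-\tfrac12\mathbf x^\top H_t\mathbf x\Big\}.$$
Within this proof, $\mathbf y_t(\boldsymbol\xi)$ denotes the maximizer. By strong concavity, $\Psi_t$ is $C^1$ with gradient $\mathbf y_t$. Put $\bar{\mathbf x}_t:=\hat{\mathbb E}\mathbf y_t$ and $\bar{\mathbf x}_0:=\bar{\mathbf x}_1$.

The algorithm plays any $\mathbf x_t\in\Delta$ with $\|\mathbf x_t-\bar{\mathbf x}_{t-1}\|_1\le1/(\kappa T)$, computed from $(\boldsymbol\theta_{t-1},H_{t-1})$ when $t\ge2$. The one-round lag will be used in part (b). Such a point is obtained by solving $N$ strongly concave quadratic programs to accuracy $(\kappa MT)^{-O(1)}$. The ellipsoid method does this within $Q=\mathrm{poly}(M,\log(\kappa T/\delta))$ operations. We choose $Q\ge M$ valid for all rates in $(0,1]$ and all horizons up to $T$.

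*Step 2: one update.* Every triple $(\boldsymbol\theta_t,H_t,\mathbf v_t)$ lies in
$$\Omega:=\big\{(\boldsymbol\theta,H,\mathbf v):\ \|\boldsymbol\theta\|_\infty\le\kappa T,\ \ \lambda I\preceq H\preceq(\lambda+\kappa MT)I,\ \ \mathbf v\in[-1,\kappa-1]^M\big\}.$$
Fix a triple in $\Omega$. Let $\Psi,\mathbf y$ correspond to $(\boldsymbol\theta,H)$, and let $\Psi',\mathbf y'$ correspond to $(\boldsymbol\theta+\mathbf v,H')$, where $H'=H+\mathbf v\mathbf v^\top/\kappa$. Set
$$\rho=\mathbf v^\top H^{-1}\mathbf v,\qquad z=\langle\mathbf v,\mathbf y\rangle,\qquad\ell=\Psi'-\Psi,\qquad q(z)=z-\frac{z^2}{2\kappa}.$$
The new objective is the old one plus $q(\langle\mathbf v,\cdot\rangle)$, and $q$ is 2-Lipschitz on $[-1,\kappa-1]$.

Let $d=\|\mathbf y'-\mathbf y\|_{H'}$. The quantity $\ell-q(z)$ is the increase of the new objective from $\mathbf y$ to $\mathbf y'$. By optimality of $\mathbf y'$, it is at least $d^2/2$. By expansion at $\mathbf y$ and optimality of $\mathbf y$ for the old objective, it is at most $2\sqrt\rho\,d-d^2/2$. Therefore
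$$\|\mathbf y'-\mathbf y\|_{H'}\le2\sqrt\rho,\qquad0\le\ell-q(z)\le2\rho.\tag{8}$$
It follows that $\sqrt{\mathrm{Var}\,\ell}\le2\sqrt{\mathrm{Var}\,z}+\rho$. Let $\sigma^2=12\gamma^2M/\lambda^2$, so that $\sigma\le3$. Applying (5) to $\ell$, then (4) and the Cauchy–Schwarz inequality, gives
$$\gamma\|\mathbb E(\mathbf y'-\mathbf y)\|_1\le\sigma\big(2\sqrt{\mathrm{Var}\,z}+\rho\big)\le2\kappa\sigma^2+\frac{\mathrm{Var}\,z}{2\kappa}+3\rho.\tag{9}$$

*Step 3: one sample serves all triples.* We show that, with probability at least $1-\delta$, every triple in $\Omega$ satisfies
$$\|(\hat{\mathbb E}-\mathbb E)(\mathbf y'-\mathbf y)\|_1\le2\eta M\sqrt{\rho/\lambda}+\tfrac1T,\qquad\mathrm{Var}\,z\le\hat{\mathbb E}z^2+8\eta\lambda M\rho+\tfrac1T.\tag{10}$$

First fix a triple. By (8), each coordinate of $\mathbf y'-\mathbf y$ is at most $2\sqrt{\rho/\lambda}$ in absolute value. For two tilts in $[-\lambda,\lambda]^M$, the optimality conditions give
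$$\|\mathbf y(\boldsymbol\xi)-\mathbf y(\tilde{\boldsymbol\xi})\|_H\le\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|_{H^{-1}}\le2\sqrt{\lambda M}.$$
Hence $w:=z-\mathbb Ez$ satisfies $|w|\le2\sqrt{\lambda M\rho}$.

Apply Hoeffding's inequality to the $M$ coordinates, to $w$, and to $w^2$. Except with probability $2(M+2)e^{-N\eta^2/2}$, each sample mean differs from its expectation by at most $\eta$ times the corresponding bound. Since $\hat{\mathbb E}z^2\ge\hat{\mathbb E}w^2-(\hat{\mathbb E}w)^2$, this gives (10) for the fixed triple, without the terms $1/T$.

For any fixed tilt, the optimality conditions also show that changing $(\boldsymbol\theta,H)$ to $(\tilde{\boldsymbol\theta},\tilde H)$ moves the maximizer by at most $(\|\boldsymbol\theta-\tilde{\boldsymbol\theta}\|_2+\|H-\tilde H\|_{\rm op})/\lambda$ in Euclidean norm. Also, $\sqrt\rho=\|H^{-1/2}\mathbf v\|_2$ with $H\succeq I$. So, whatever the sample, all the terms of (10) are $(\kappa MT)^{O(1)}$-Lipschitz on $\Omega$.

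The set $\Omega$ has dimension at most $2M^2$ and diameter $(\kappa MT)^{O(1)}$. It thus has a net of $(\kappa MT)^{O(M^2)}$ points such that passing to the nearest point changes each side of (10) by at most $1/(2T)$. A union bound over the net proves the claim.

*Step 4: summation.* Assume (10), and put $\rho_0=0$. Using $\langle\mathbf v_t,\mathbf x_t\rangle=0$ and (8) at round $t-1$,
$$\hat{\mathbb E}z_t=\langle\mathbf v_t,\bar{\mathbf x}_t-\mathbf x_t\rangle\le\sqrt{\rho_t}\,\|\bar{\mathbf x}_t-\bar{\mathbf x}_{t-1}\|_{H_t}+\tfrac1T\le\rho_t+\rho_{t-1}+\tfrac1T.$$
By (8), $\hat{\mathbb E}\ell_t\le\hat{\mathbb E}z_t-\hat{\mathbb E}z_t^2/(2\kappa)+2\rho_t$. When we combine this with (9) and (10), the terms in $\hat{\mathbb E}z_t^2$ cancel:
$$\hat{\mathbb E}\ell_t+\gamma\|\bar{\mathbf x}_{t+1}-\bar{\mathbf x}_t\|_1\le2\kappa\sigma^2+(6\rho_t+\rho_{t-1})+\frac{4\eta\lambda M\rho_t}\kappa+2\gamma\eta M\sqrt{\frac{\rho_t}\lambda}+\frac3T.\tag{11}$$
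Since $\rho_t/\kappa\le\kappa M/\lambda\le1$, we have
$$\sum_{t=1}^T\rho_t\le2\kappa\sum_{t=1}^T\log\Big(1+\frac{\rho_t}\kappa\Big)=2\kappa\log\det\frac{H_{T+1}}\lambda\le2\kappa M\log\Big(1+\frac{\kappa T}\lambda\Big)\le2\kappa M\Lambda.$$
Recall that $\kappa\gamma^2MT\le\lambda^3$. Summed over $t$, the five terms on the right of (11) are at most $24\lambda$, $14\kappa M\Lambda$, $8\lambda$, $2\lambda$ (by Cauchy–Schwarz), and $3$.

Comparing derivatives shows that $\log(1+z)\le q(z)$ on $(-1,\kappa-1]$. Moreover, $\Psi_1\le\lambda$ at every sampled tilt. Hence, for each $\mathbf u\in\Delta$,
$$\sum_t\log\frac{\langle\mathbf u,\mathbf r_t\rangle}{\langle\mathbf x_t,\mathbf r_t\rangle}\le\sum_tq(\langle\mathbf v_t,\mathbf u\rangle)\le\hat{\mathbb E}\Psi_{T+1}+\tfrac32\lambda\le\sum_t\hat{\mathbb E}\ell_t+\tfrac52\lambda.$$
The costs satisfy $C_T\le\gamma\sum_{t\le T}\|\bar{\mathbf x}_{t+1}-\bar{\mathbf x}_t\|_1+2$. As $\lambda\ge2$, we conclude that
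$$R_T^C\le36.5\lambda+14\kappa M\Lambda+5\le39\lambda+14\kappa M\Lambda,$$
which implies (a).

*Step 5: linear time.* Split the horizon into $n=\lceil T/B\rceil$ blocks of length $B=\lceil Q/M\rceil$, padding the last one with $\mathbf r_t=\mathbf 1$. Run the first algorithm with horizon $n$ and rate $\gamma/B$. Hold its $b$-th portfolio $\mathbf x_b$ throughout block $b$, and then feed it
$$\bar{\mathbf r}_b:=\frac1B\sum_{t\in\text{block }b}\frac{\mathbf r_t}{\langle\mathbf x_b,\mathbf r_t\rangle}.$$
The coordinates of $\bar{\mathbf r}_b$ are within a factor $\kappa$ of each other, and $\langle\mathbf x_b,\bar{\mathbf r}_b\rangle=1$. By concavity,
$$\sum_{t\in\text{block }b}\log\frac{\langle\mathbf u,\mathbf r_t\rangle}{\langle\mathbf x_b,\mathbf r_t\rangle}\le B\log\frac{\langle\mathbf u,\bar{\mathbf r}_b\rangle}{\langle\mathbf x_b,\bar{\mathbf r}_b\rangle}.$$
The total regret is therefore at most $B$ times that of the inner algorithm, that is, at most $39(\kappa\gamma^2MnB)^{1/3}+53\kappa MB\Lambda$. Since $nB\le T+B$ and $MB\le2Q$, this is the bound in (b).

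The portfolios $\mathbf x_1$ and $\mathbf x_2$ are computed during the setup. Because of the lag, $\mathbf x_{b+1}$ depends only on $\bar{\mathbf r}_1,\dots,\bar{\mathbf r}_{b-1}$. Its $Q$ operations can thus be spread over the $B$ rounds of block $b$, at $O(M)$ per round. Accumulating $\bar{\mathbf r}_b$ takes another $\Theta(M)$ per round. □

The polynomial $Q$ has a high degree, so part (b) improves on (1) only for long horizons. Corollaries 1 and 2 do not involve $Q$.

### 4.4 Discussion on the Total Regret Bounds

The term $(\gamma^2MT)^{1/3}$ is unavoidable, even in markets whose prices barely move.

**Theorem 3.** *Let $T\ge2\gamma M^2$, $m=\lfloor M/2\rfloor$, and $\epsilon=\frac14(\gamma m^2/T)^{1/3}\le\frac18$. For every algorithm there is a sequence with entries in $[1-\epsilon,1+\epsilon]$ on which*
$$\mathbb E\,R_T^C\ge\tfrac1{26}(\gamma^2MT)^{1/3}.$$

*Proof.* Let $B=\lceil\gamma/\epsilon\rceil$ and $n=\lfloor T/B\rfloor$. The inequality $\gamma/\epsilon\le T$ is equivalent to $mT\ge8\gamma$, which holds. Hence $n\ge1$, $nB\ge T/2$, and $n\le T\epsilon/\gamma$.

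Draw independent uniform signs $\omega_{b,k}$ for $b\le n$ and $k\le m$. Throughout the $b$-th block of $B$ rounds, give assets $2k-1$ and $2k$ the price relatives $1+\epsilon\omega_{b,k}$ and $1-\epsilon\omega_{b,k}$. Any leftover asset or round has price relative $1$. Write $\mathbf 1+\mathbf d_b$ for the vector used in block $b$.

*The algorithm gains nothing on average.* Let $\mathbf x^{(b)}$ be its first portfolio in block $b$, and let $L_b$ be its $\ell_1$ movement inside the block. Since $\log(1+z)\le z$, its log-return over the block is at most
$$B\langle\mathbf x^{(b)},\mathbf d_b\rangle+(B-1)\epsilon L_b\le B\langle\mathbf x^{(b)},\mathbf d_b\rangle+\gamma L_b.$$
The vector $\mathbf d_b$ has mean zero and is independent of $\mathbf x^{(b)}$. So the expected log-wealth net of costs is at most $0$.

*A diversified CRP gains.* Let $s_k\in\{-1,1\}$ be the sign of $\sum_b\omega_{b,k}$, with $s_k=1$ in a tie. Let $\mathbf u$ put weight $1/m$ on asset $2k-1$ if $s_k=1$, and on asset $2k$ otherwise. Then
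$$z_b:=\langle\mathbf u,\mathbf d_b\rangle=\frac\epsilon m\sum_{k=1}^ms_k\omega_{b,k}.$$
For fixed $b$, the summands are independent signs. By symmetry and Khintchine's inequality with its sharp constant [18], their common mean is
$$a=\frac1n\,\mathbb E\Big|\sum_{b=1}^n\omega_{b,1}\Big|\ge\frac1{\sqrt{2n}}.$$
Using $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, and then $\gamma/T=64\epsilon^3/m^2$,
$$\mathbb E\log(1+z_b)\ge\epsilon a-\epsilon^2a^2-\frac{\epsilon^2}m\ge\frac{\epsilon a}2-\frac{\epsilon^2}m\ge\sqrt{\frac{\gamma\epsilon}{8T}}-\frac{\epsilon^2}m=(\sqrt8-1)\frac{\epsilon^2}m.$$
Summing over $nB\ge T/2$ rounds, the expected total regret is at least $\frac{\sqrt8-1}{32}(\gamma^2mT)^{1/3}$. Since $m\ge M/3$, some realization of the signs gives the stated bound. □

**Corollary 3.** *There are universal constants $c_1,c_2>0$ such that, for all $T\ge M\ge2$ and $\gamma\in(0,1]$,*
$$c_1\le\frac{V(M,T,\gamma)}{M\log(eT/M)+(\gamma^2MT)^{1/3}}\le c_2.$$

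*Proof.* The upper bound follows from (2) and either Corollary 1 or Corollary 2.

For the lower bound, $V$ is at least the fee-free minimax regret. By [16], this equals $\log D_T$, where
$$D_T=\sum_{n_1+\dots+n_M=T}\binom{T}{n_1,\dots,n_M}\prod_j(n_j/T)^{n_j}.$$
The sum has at least $(T/M)^{M-1}$ terms. By $\sqrt k\,(k/e)^k\le k!\le\sqrt{1+8k}\,(k/e)^k$ and the AM–GM inequality, each term is at least $\sqrt T\,(9T/M)^{-M/2}$. Hence
$$\log D_T\ge\tfrac M4\log(T/M)-M\log3.$$
The minimax regret is also nondecreasing in $T$, since the market can append rounds with $\mathbf r_t=\mathbf 1$. With $m=\lfloor M/2\rfloor$, this gives $D_T\ge D_m\ge(M/m)^m\ge2^{M/3}$. Together, the two estimates show that $V=\Omega(M\log(eT/M))$.

If $T\ge2\gamma M^2$, Theorem 3 supplies the other term. Otherwise $(\gamma^2MT)^{1/3}\le2^{1/3}M$, which is already covered. □

Rescaling the price relatives does not change the regret. Theorem 3 therefore applies under Assumption 1 for any $\epsilon_l<\epsilon_u$, once $T$ is large. For fixed $\kappa>1$, the leading term of Theorem 2 is thus optimal in $M$, $T$ and $\gamma$.

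Table 1 of [19] credits the algorithm of Blum and Kalai [4] with $R_T^C=O(\log T)$. By Theorem 3, no algorithm has this guarantee for $R_T^C$ as defined there and here. This does not contradict [4], where the CRP also pays for undoing the drift of prices.

Table 1 below compares the bounds. Its ONS row is our translation of the approach of [17] to portfolios. With regularizer $\lambda I$, the usual analysis gives regret $O(\lambda+\kappa M\log T)$ and $\ell_1$ movement $O(M\sqrt{\kappa T\log T/\lambda})$, and $\lambda$ is then tuned.

**Table 1: Orders of the total regret, for $T\ge M$.**

| Algorithm | Total regret | Assumption 1 | Work per round |
|---|---|---|---|
| OGDM [19] | $\kappa\sqrt{MT}$ | yes | $\Theta(M)$ |
| Regularized ONS [17] | $(\kappa\gamma^2M^2T\log T)^{1/3}+\kappa M\log T$ | yes | $\Theta(M^2)$ and a projection |
| ATP | $(\gamma^2MT)^{1/3}+M\log(eT/M)$ | no | integration |
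| Theorem 2(a) | $(\kappa\gamma^2MT)^{1/3}+\kappa M\log(eT/M)$ | yes | $Q$ |
| Theorem 2(b) | $(\kappa\gamma^2MT)^{1/3}+\kappa Q\log(eT/M)$ | yes | $\Theta(M)$ |
| Lower bound | $(\gamma^2MT)^{1/3}+M\log(eT/M)$ | no | any |

## 5 CONCLUSIONS

In the cost model of [7, 19], the minimax total regret is $\Theta(M\log(eT/M)+(\gamma^2MT)^{1/3})$. ATP attains it for arbitrary price relatives and an unknown horizon, by financing its turnover with the excess growth of an average of tilted universal portfolios. With bounded price relatives, the optimal leading term is compatible with the per-round complexity of gradient descent.

The results are theoretical, and we report no experiments. It remains to reduce the additive term of the linear-time algorithm, and to remove Assumption 1 from it. Another direction is to apply the averaging argument to cost models with price drift or market impact.
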